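# Sharp Worst-Case Mixing Constants for Matching Problems with a Global Utility Function of Large Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the Metropolis chain of Moothedath, Chaporkar and Belur on the perfect matchings of the complete bipartite graph $K_{m,n}$. The utility is arbitrary, subject to its Gibbs weights varying by a factor of at most $\alpha$. We let $m,\alpha\to\infty$, with $n$ and $\alpha$ polynomially bounded in $m$. We show that the worst-case mixing time of the lazy chain is $(2+o(1))\,\alpha\frac{mn}{m+n}\ln m$ if $n=m$ or $n\ge 5m/4$, and $(1+o(1))\,\alpha m\ln(m(n-m+1))$ if $n=m+o(m)$. In the second regime a utility can slow the chain by nearly $2\alpha$, although it damps no move by more than $\alpha$. The lower bounds come from explicit utilities that act as ratchets. The upper bounds come from a sharpened modified log-Sobolev inequality for slowly varying densities, which may be of separate interest.

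## I. Introduction

Many allocation problems ask for a bipartite matching whose value is not a sum over its edges. Moothedath, Chaporkar and Belur [1] express job scheduling, graph colouring and the multiple knapsack problem in this way, and propose to sample good matchings with a Markov chain. We ask how slow that chain can be.

Let $V_1=[m]$ and $V_2=[n]$, with $m\le n$. Let $\mathcal N$ be the set of matchings that cover $V_1$, called perfect in [1]. A utility $U$ and a parameter $\beta>0$ define the weight $w(M)=e^{\beta(U(M)-U_{\min})}$ and the Gibbs distribution $\pi\propto w$. If $w\le\alpha$, the bound of [1] on the $\epsilon$-mixing time $\tau_\epsilon$ is $O(\alpha^6m^2n^2(m\ln n+\ln(\alpha/\epsilon)))$. The best possible bound in these parameters is
$$\tau^\star(m,n,\alpha)=\sup\{\tau_\epsilon:\ w:\mathcal N\to[1,\alpha]\}.$$

**Throughout, $\epsilon\in(0,1)$ is fixed, $m\to\infty$, and $n,\alpha\le m^{O(1)}$.** Three kinds of graph illustrate the problem.

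### A. Equal Sides

For $n=m$ and constant utility, the chain is the lazy random transposition shuffle, which mixes in $(1+o(1))m\ln m$ steps [2]. The modified log-Sobolev inequality of [3], [4], combined with the Holley–Stroock argument [5], bounds $\tau^\star$ by $(2+o(1))\alpha m\ln m$. The obvious slow example gives weight $\alpha$ to the even permutations. It lengthens only every second holding time, for a slowdown of about $\alpha/2$. For large $\alpha$, we show that each of these estimates is off by a factor of two.

### B. Slot Encodings

The encodings in [1] give each of $K$ machines, colours or knapsacks $m$ slots, so that $n=Km$. Our first theorem covers all these graphs.

### C. A Few Spare Vertices

Adding $o(m)$ vertices to $V_2$ does not slow the chain to first order when the utility is constant. We show that it can double the worst case when $\alpha\to\infty$.

Related work includes optimal entropy factorization for permutations [6], an entropy proof of cutoff for transpositions on Dyck paths [7], and the Metropolis chain for the Ewens weight [8]. That bounded changes of edge weights can greatly alter mixing times on specially built graphs is known from [9], [10]. Here the graph is prescribed, and only the stationary weights can be chosen. Our constructions are inspired by autonomous Maxwell demons, as in [11].

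Under the standing assumptions, the contributions are as follows.

- If $\alpha\to\infty$, and $n=m$ or $n\ge5m/4$, then $\tau^\star\sim2\alpha\frac{mn}{m+n}\ln m$.
- If $\alpha\to\infty$ and $n=m+o(m)$, then $\tau^\star\sim\alpha m\ln(m(n-m+1))$. With $m^{\gamma+o(1)}$ spare vertices, $0<\gamma\le1$, the slowdown relative to constant utility is at least $(1+\gamma-o(1))\alpha$.
- Both upper bounds hold for every $\alpha\ge1$. In particular, we obtain an entropy proof of the upper bound of [2], to first order, that survives arbitrary reweighting.

We do not determine the constant for fixed $\alpha>1$, or when $m/n$ tends to a limit in $(4/5,1)$.

Section II describes the chain. Section III develops the entropy inequality, and Section IV constructs the slow utilities. The main results are in Section V, and Section VI concludes. Proofs of the preliminary results are in the Appendix.

## II. The Randomized Method

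### A. The Algorithm

We call the vertices of $V_1$ *rows*, those of $V_2$ *columns*, and unmatched columns *holes*. Put $h=n-m$ and $\theta=m/n$. Let $c_z\in[m]\cup\{*\}$ be the partner of column $z$, with $*$ marking a hole, and let $\omega_z=\mathbf 1\{c_z\ne*\}$. The matching $M^{zz'}$ is obtained from $M$ by exchanging $c_z$ and $c_{z'}$.

An iteration draws a row $y$ and a column $z$ uniformly. It proposes to exchange the partners of $z$ and of the column matched to $y$, and applies the Metropolis rule. As the analysis in [1] requires, each iteration is skipped with probability $1/2$. Thus, for $M^{zz'}\neq M$,
$$P(M,M^{zz'})=\frac{r}{2mn}\min\Big\{1,\frac{w(M^{zz'})}{w(M)}\Big\},\qquad r=\omega_z+\omega_{z'}.$$
As in [1], $\tau_\epsilon$ is the first time at which the total variation distance to $\pi$ is at most $\epsilon$ from every initial matching.

### B. Preliminary Results

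Let $u$ be the uniform law on $\mathcal N$. For functions on $\mathcal N$, the symbols $\mathbb E$ and $\operatorname{Ent}f=\mathbb E[f\ln(f/\mathbb Ef)]$ refer to $u$. With $\psi(a,b)=(a-b)\ln(a/b)$ and $f^{zz'}(M)=f(M^{zz'})$, define
$$\mathcal E(f)=\tfrac12\sum_{z<z'}\mathbb E\big[r\,\psi(f,f^{zz'})\big].$$
The *continuous chain* has generator $P-I$. Let $f_t$ be its density with respect to $\pi$, and let $H(t)=\operatorname{Ent}_\pi f_t$.

**Lemma II.1.** If $\mathcal E(f_t)\ge\lambda\operatorname{Ent}f_t$, then $H'\le-\frac{\lambda}{2\alpha mn}H$. If $\mathcal E(f_t)\ge\lambda\,\mathbb E\operatorname{Ent}(f_t\mid\omega)$, then $H'\le-\frac{\lambda}{2\alpha mn}\big(H-\ln(\alpha n^h)\big)$.

**Lemma II.2.** If the continuous chain is within $o(1)$ of $\pi$ at time $t$ from every start, then $\tau_\epsilon\le t+O(\alpha m)$.

**Lemma II.3.** Let $X_t$ be adapted, with increments $\Delta_t$ bounded by a constant. With probability $1-m^{-\omega(1)}$, for all $s\le t\le\alpha m^2$,
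$$X_t-X_s\le\sum_{j=s}^{t-1}E\Big[\Delta_j+\frac{\Delta_j^2}{\ln m}\,\Big|\,\mathcal F_j\Big]+\ln^3m .$$

## III. Entropy Production

### A. Revealing the Columns

Set $S(f)=\sum_z\operatorname{Ent}\mathbb E[f\mid c_z]$. When $\mathbb Ef=1$, write $\mu=fu$ and $p_z(c)=\mu(c_z=c)/u(c)$, where $u(y)=1/n$ for a row $y$ and $u(*)=1-\theta$. Then
$$S(f)=\sum_{z,c}u(c)\,\phi(p_z(c)),\qquad\phi(p)=p\ln p-p+1.$$
The next lemma follows the martingale method of [13], [3], [4].

**Lemma III.1.** For $f>0$, we have $\mathcal E(f)\ge\frac n2S(f)$ and $\mathcal E(f)\ge\frac n2\operatorname{Ent}f$.

*Proof.* Fix $z$ and $c\neq c'$. Exactly $nu(c')$ columns carry $c'$. If $M$ is uniform given $c_z=c$, and $z'$ is a uniform column carrying $c'$, then $M^{zz'}$ is uniform given $c_z=c'$. Since $\psi$ is convex and $r\ge1$,
$$\tfrac12\sum_{z'\ne z}\mathbb E[r\psi(f,f^{zz'})]\ge\frac n2\sum_{c,c'}u(c)u(c')\psi(p_z(c),p_z(c'))\ge n\sum_cu(c)\phi(p_z(c)).$$
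Summing over $z$ gives the first claim.

Now reveal the columns in a uniformly random order. When a set $T$ of $\ell$ columns remains, the conditional law under $u$ is uniform on the matchings of a smaller complete bipartite graph. Let $S_T$ and $\mathcal E_T$ be the functionals of this subsystem. By the chain rule, $\operatorname{Ent}f$ is the sum over $\ell\ge2$ of the averages of $S_T/\ell$.

Suppose $S_T\le\Gamma\mathcal E_T/\ell$, where $\Gamma$ may depend on $\ell$ and on the number of matched columns in $T$. A given pair lies in $T$ with probability at most $\ell^2/n^2$. Collecting the coefficient of each term of $\mathcal E$ gives
$$\operatorname{Ent}f\le\frac{\mathcal E(f)}{n}\,\max_{M,z,z'}\frac1n\sum_{\ell=2}^nE_T[\Gamma\mid z,z'\in T].\tag{1}$$
Take $\Gamma=2$. ∎

### B. Slowly Varying Densities

We use the inequality of Carlen, Lieb and Loss [12]: for a uniform permutation $\sigma$ and nonnegative functions $g_z$,
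$$E\prod_zg_z(\sigma(z))\le\prod_z\big(E\,g_z(\sigma(z))^2\big)^{1/2}.$$
Labelling the holes transfers it to $\mathcal N$. Hence, for uniformly bounded functions $x_z$,
$$\ln\mathbb E\,e^{\sum_zx_z(c_z)}\le\sum_z\big(\mathbb Ex_z+C\,\mathbb Ex_z^2\big).\tag{2}$$
Taking $g_z=\sqrt{p_z}$ in the entropy inequality $\mu(X)\le\operatorname{Ent}f+\ln\mathbb Ee^X$ also gives $S(f)\le2\operatorname{Ent}f$.

Define $\lambda(1)=2$, and $\lambda(\theta)=1+\min\{\theta,2\sqrt{\theta(1-\theta)}\}$ for $\theta<1$. Note that $\lambda(\theta)=1+\theta$ for $\theta\le4/5$.

**Lemma III.2.** For all $\gamma,\theta_0\in(0,1/2)$ there is $\kappa>0$ with the following property. If $n\ge1/\kappa$, $\theta\in[\theta_0,1-\theta_0]\cup\{1\}$ and $\max f\le e^{\kappa n}\min f$, then
$$\mathcal E(f)\ge(1-\gamma)\lambda(\theta)\,n\,S(f).$$

*Proof.* Normalize $\mathbb Ef=1$. Replacing $f$ by $(1-\delta)f+\delta$ does not increase $\mathcal E$ or $\max f$. It multiplies $S$ by at least a factor that tends to $1$ with $\delta\to0$, as one sees from
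$$\phi(p)=(p-1)^2\int_0^1\frac{1-s}{1+s(p-1)}\,ds.$$
We may therefore assume $\delta\le f\le e^{\kappa n}$. Below, $C$ depends only on $\delta$, $\theta_0$ and a large constant $\Lambda$.

*Step 1: a test function.* Let $\bar p_z(c')$ be the ratio of the $\mu$- and $u$-probabilities of the event $\omega_z=\mathbf 1\{c'\ne*\}$. Put
$$q_z(c,c')=\frac{p_z(c)}{\bar p_z(c')}\ge q_0:=\delta\theta_0,\qquad v_z=1-\frac1{q_z}.$$
For a pair $z<z'$, write $q=q_z(c_z,c_{z'})$ and $q'=q_{z'}(c_{z'},c_z)$, and define $v,v'$ likewise. Set $G=\max\{q+q'-1,\,q_0/2\}$. The inequality $a\ln(a/b)-a+b\ge a\ln G-b(G-1)$ gives
$$\mathcal E(f)\ge\sum_{z<z'}\mathbb E\big[r\big(f\ln G-f^{zz'}(G-1)\big)\big].$$

We claim that
$$\ln G\ge\ln q+\ln q'-vv'-Cv^2v'^2\ln(e+q).$$
If $|vv'|\le1/2$, this follows from $q+q'-1=qq'(1-vv')$. Otherwise it follows from $G\ge q_0q'/4$ and the boundedness of $v,v'$.

Next, $G-1\le(q-1)+(q'-1)+\mathbf 1_{\mathcal B}$, where $\mathcal B=\{q+q'-1<q_0/2\}$. On $\mathcal B$ both $q$ and $q'$ are below $1-q_0/2$, so $\mathbf 1_{\mathcal B}\le Cv^2v'^2$. On this event we use $f^{zz'}\le\Lambda f+2\psi(f,f^{zz'})/\ln\Lambda$.

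Define
$$\xi_z(c)=\max_{c'}v_z(c,c')^2,\qquad\Xi=\sum_z\xi_z(c_z),\qquad\Xi'=\sum_z\xi_z(c_z)\ln(e+p_z(c_z)).$$
The preceding estimates combine to give
$$\Big(1+\frac4{\ln\Lambda}\Big)\mathcal E(f)\ge\sum_zF_z-\mu\Big(\sum_{z<z'}r\,vv'\Big)-C\mu(\Xi\,\Xi'),\tag{3}$$
where
$$F_z=n\sum_{c\ne c'}u(c)u(c')\,r\,\big[p_z(c)\ln q_z(c,c')-p_z(c')(q_z(c,c')-1)\big].$$

*Step 2: the main term.* Fix $z$, and let $s$ and $t$ be the values of $\bar p_z$ at a row and at $*$. The entropy of $p=p_z$ equals $I_z+I_z'$, where
$$I_z=\frac1n\sum_yp(y)\ln\frac{p(y)}s,\qquad I'_z=\theta s\ln s+(1-\theta)t\ln t.$$
Pairs of rows contribute to $F_z$ the amount
$$2(m-1)I_z+\frac2n\sum_yp(y)\Big(\frac{p(y)}s-1\Big)\ge2mI_z.$$
Pairs consisting of a row and a hole contribute exactly $(n-m)I_z+n\theta(1-\theta)\psi(s,t)$. The Appendix verifies the two-point inequality
$$\theta(1-\theta)\psi(s,t)\ge\big(1+2\sqrt{\theta(1-\theta)}\big)I'_z.\tag{4}$$
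If $\theta=1$, there are no holes and $I_z'=0$. In all cases, $\sum_zF_z\ge\lambda(\theta)nS$.

*Step 3: the error terms.* Pinsker's inequality gives $(\bar p_z-1)^2\le CI'_z$. Since $v_z=(p_z-\bar p_z)/p_z$ and $p_z\ge\delta$, we obtain
$$p_z\,\xi_z\ln(e+p_z)+|v_z||p_z-1|\le C\big(\phi(p_z)+I'_z\big).\tag{5}$$
Thus $\mu(\Xi')$ and $\mathbb E\Xi'$ are at most $CS$. As $u(c)\ge1/n$, we also have $\Xi\le\Xi'\le CnS$ pointwise.

The function $v_z(c,c')$ depends on $c'$ only through $j=\mathbf 1\{c'\neq*\}$. For $i,j\in\{0,1\}$, put $X_{ij}=\sum_z\mathbf 1\{\omega_z=i\}v_z(c_z,j)$. Adding the nonnegative diagonal terms gives
$$\sum_{z<z'}r\,vv'\le X_{11}^2+X_{01}X_{10}\le\sum_{i,j}X_{ij}^2.$$

Let $X$ be one of these four sums. We have $v_z=(p_z-\bar p_z)+v_z(1-p_z)$, and $\sum_z(p_z(c)-\bar p_z(c'))=0$ for all $c,c'$. So (5) yields $|\mathbb EX|\le CS$. Then (2) yields $\ln\mathbb E\cosh X\le CS$, and the entropy inequality gives
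$$\mu(\ln\cosh X)\le\operatorname{Ent}f+CS.$$

Fix a small $\zeta>0$. On $\{\Xi\le\zeta n\}$ we have $|X|\le\sqrt{n\Xi}\le\sqrt\zeta\,n$. On this event, therefore,
$$X^2\le3\sqrt\zeta\,n\ln\cosh X\qquad\text{and}\qquad\Xi\,\Xi'\le\zeta n\,\Xi'.$$
On its complement, both quantities are at most $Cn^2S$. By (2) and $S\le2\kappa n$, the complement has $\mu$-probability at most
$$e^{\kappa n-\zeta n}\,\mathbb Ee^{\Xi}\le e^{(C\kappa-\zeta)n}\le e^{-\zeta n/2}$$
for small $\kappa$. By Lemma III.1, the errors in (3) total at most $C(\sqrt\zeta+ne^{-\zeta n/2})\,\mathcal E(f)$. Choosing $\delta,\Lambda,\zeta,\kappa$ in this order completes the proof. ∎

**Theorem III.3.** Suppose $\ln(\max f/\min f)=o(n)$. Then $\mathcal E(f)\ge(1-o(1))\,n\operatorname{Ent}f$. If $n=m$ or $n\ge5m/4$, then
$$\mathcal E(f)\ge(1-o(1))(m+n)\operatorname{Ent}f.$$

*Proof.* Suppose first that $n=m$, or that $\theta$ converges to a limit in $(0,4/5]$. Fix $\gamma>0$. For $\ell\ge\gamma n$, the proportion of matched columns in $T$ is $\theta+o(1)$ with probability $1-o(1)$, uniformly in $M,z,z'$. It is exactly $1$ if $n=m$. For these subsystems, Lemma III.2 allows $\Gamma=(1+o(1))/(1+\theta)$. For the others, use $\Gamma=2$. Now apply (1) and let $\gamma\to0$.

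For general $m$, label the holes and regard $f$ as a function on the matchings of $K_{n,n}$. This preserves $\operatorname{Ent}f$ and at most doubles $\mathcal E(f)$, which proves the first claim. That claim also gives the second when $\theta\to0$. Passing to subsequences finishes the proof. ∎

## IV. Slowly Mixing Utilities

### A. Counters

Let $m_0=\lfloor m/\ln m\rfloor$, and let $k_0$ count the rows $y\le m_0$ with $(y,y)\in M$. When $h=o(m)$, we also use disjoint sets $Z_1,Z_2,\ldots$ of columns in $[m]\setminus[m_0]$, of total size $O(m_0)$. For $i\geq1$, the counter $k_i$ is the number of holes in $Z_i$. Finally, we reserve a set $Y$ of $O(m_0)$ rows outside $[m_0]$.

A column is *neutral* if it lies outside $[m_0]\cup\bigcup_iZ_i$ and has no partner in $[m_0]\cup Y$. All but $O(m_0)$ columns are neutral. A decrement of $k_i$ is *regular* if it exchanges a counted column with a neutral one. Such a move lowers $k_i$ by one, changes no other counter, and moves no row of $Y$.

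Put
$$\rho_0=\frac{m+n}{2mn},\qquad\rho_i=\frac1{2n}\quad(i\ge1).$$
Decrements of $k_i$ are proposed with probability at most $\rho_ik_i$, and regular ones with probability $(1-o(1))\rho_ik_i$. Increments are proposed with probability at most $1/m$ for $k_0$, and at most $h|Z_i|/(2mn)$ for $k_i$. No move changes a counter by more than two.

### B. The Ratchet

To damp nearly every decrement by $\alpha$, the chain must fall from weight $\alpha$ to weight $1$ and then regain weight $\alpha$ before the next decrement. Auxiliary registers achieve this by moving through sets of increasing size. An occasional undamped decrement resets them.

**Lemma IV.1.** For each $\delta>0$ there are constants $W,\iota>0$ with the following property. Let $k=k_i$, $\rho=\rho_i$ and $\alpha\ge W$. There is a weight $w_i:\mathcal N\to\{1,W,\alpha\}$, computable in polynomial time from $k$ and the columns of the rows in $Y$, for which the following holds.

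Suppose $k_-\ge\ln^5m$, $k_+\ge2k_-$, and increments of $k$ are proposed with probability at most $\iota\rho k_-$. From any state with $k\ge k_+$, with probability $1-O(1/k_-)$, reaching $k\le k_-$ takes at least
$$(1-\delta)\,\frac\alpha\rho\ln\frac{k_+}{k_-}\quad\text{steps.}$$

*Proof.* Choose a large integer $L$, and set
$$R=L^2,\quad Q=R^{2L},\quad\eta=\frac1{RQ},\quad W=\frac{R^2}{\eta^2},\quad\iota=\frac1{RW}.$$
Until the last sentence of the proof, implied constants are absolute.

*Registers.* For each dyadic range $\Delta\le k<2\Delta$, fix three disjoint subsets of $Y$, of sizes $5R^2\Delta$, $\lceil5\Delta/R\rceil$ and $\lceil5\Delta/R\rceil$. Sum the column indices matched to each subset, modulo $R$, $Q$ and $Q$ respectively. Call the results $a$, $b_1$ and $b_2$, and put $b=(b_1,b_2)$.

Consider a register with $x$ rows and modulus $Q'$. A change to a prescribed new value is proposed with probability at most $(1+o(1))x/(mQ')$. Moves that leave $k$ and the other registers fixed account for at least $(1-o(1))x/(2mQ')$. To see this, use neutral target columns, which should also be matched if $i\ge1$.

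We measure proposal probabilities in units of $d=\rho k$ and call them *rates*. A prescribed change of $a$ alone has rate at least $R$, and all moves making that change have rate $O(R)$. For $b_1$ and $b_2$ the corresponding bounds are $\eta$ and $O(\eta)$.

*The weight.* Let $B_j=\{0,\ldots,R^{2j}-1\}$ and $D_j=B_j\setminus B_{j-1}$. Put $g_j=j$ for $1\le j\le L$, and $g_{L+1}=1$. The *phase* is $j=(-k)\bmod(L+1)$. For $k\geq1$, define
$$w_i=\begin{cases}\alpha&j\ge1,\ b\in D_j^2,\ a\ne g_{j+1},\\ W&j\ge1,\ b\in B_j^2\setminus D_j^2,\ a=g_j,\\ W&j=0,\ a=1,\\ 1&\text{otherwise,}\end{cases}$$
and put $w_i=1$ when $k=0$.

The *intensity* of a move is its rate times the smaller weight of its two endpoints. Within a dyadic range, regular decrements have total intensity $1-o(1)$, with one exception. In phase $0$, on the set $\mathcal G_2=\{a=1,\ b\in B_1^2\}$, their intensity is $(1-o(1))W$.

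A move that changes $k$ moves at most one row of $Y$. It therefore cannot join two states of weight $\alpha$, since in different phases these differ in both $b_1$ and $b_2$. So all other changes of $k$ have total intensity at most $W(\iota+o(1))=O(1/R)$.

Let $T$ be a stopping time no later than the next change of $k$. For a set $\mathcal S$, define
$$\nu(\mathcal S)=E\sum_{t<T}\frac{d}{w_i(M_t)}\mathbf 1\{M_t\in\mathcal S\}.$$
The expected number of moves in a given class is the $\nu$-integral of its intensity. We repeatedly use *balance*: the number of exits from a set is at most one plus the number of entries.

*Phases $j\ge1$.* Start with $b\in B_j^2$, and stop when $k$ changes or $b$ leaves $B_j^2$. The second event has intensity $O(Q\eta)=O(1/R)$ when $k$ is unchanged, because its destination has weight $1$. Exactly one stopping move occurs. Hence $\nu(\mathcal N)=1+O(1/R)$, and that move is a regular decrement with probability $1-O(1/R)$.

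We apply balance to three kinds of set.

1. Consider $\{b_l\in B_{j-1}\}$, for $l=1,2$. Where $a=g_j$, exits have intensity at least $W\eta|D_j|$. Entries have intensity $O(W\eta|B_{j-1}|)$. Thus $\nu(b\notin D_j^2,\ a=g_j)=O(R^{-2})$.
2. Consider $\{b\notin D_j^2,\ a\ne g_j\}$, on which the weight is $1$. Exits have intensity at least $R$. Entries have intensity $O(R^2)$ from $\{b\notin D_j^2,\ a=g_j\}$, and $O(1/R)$ from elsewhere. So its $\nu$-measure is $O(1/R)$.
3. Consider $\{a=g_{j+1}\}$, on which the weight is $1$. Exits have intensity at least $R(R-1)$, and entries have intensity $O(R)$. So its $\nu$-measure is $O(1/R)$.

Every remaining state has weight $\alpha$. Therefore
$$E\,T\ge(1-O(1/R))\,\alpha/d.\tag{6}$$
After a regular decrement from phase $j<L$, the starting condition $b\in B_{j+1}^2$ holds.

*Phase $0$.* Start with arbitrary registers, and stop when $k$ changes. Counting stopping moves gives $\nu(\mathcal N)=O(1)$ and $\nu(\mathcal G_2)=O(1/W)$. Put $\mathcal G_1=\{a=1,\ b_1\in B_1\}$ and $\mathcal G_0=\{a=1\}$.

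Apply balance successively to $\{b\notin B_1^2\}$, $\{b_1\notin B_1\}$ and $\{a\ne1\}$. Since $Q\eta\le1$, this gives
$$\begin{aligned}W\eta\,\nu(\mathcal G_1\setminus\mathcal G_2)&=O(1+W\nu(\mathcal G_2)),\\ W\eta\,\nu(\mathcal G_0\setminus\mathcal G_1)&=O(1+W\nu(\mathcal G_1)),\\ R\,\nu(a\ne1)&=O(1+R^2\nu(\mathcal G_0)).\end{aligned}$$
Thus $\nu(\mathcal G_0)=O(1/(W\eta^2))=O(R^{-2})$, and $\nu(\mathcal N)=O(1/R)$. All stopping moves other than regular decrements from $\mathcal G_2$ have total intensity $O(1)$. So with probability $1-O(1/R)$, phase $1$ begins with $b\in B_1^2$.

*Summing the delays.* Take each multiple $x$ of $L+1$ for which $[x-L-2,x+3]$ lies in $[k_-,k_+]$ and in one dyadic range. Start a trial when $k\le x+1$ for the first time. If $k=x+1$, its next change is a regular decrement with probability $1-O(1/R)$. Then follow phases $0,\ldots,L-1$ as above. End the trial at the first exceptional stopping move, or on reaching $x-L$.

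The trials occupy disjoint time intervals. By (6) and $R=L^2$, the conditional mean length of trial $x$ is at least $(L-O(1))\alpha/(\rho x)$. Its conditional second moment is $O((L\alpha/\rho x)^2)$, because each step is a regular decrement with probability at least $(1-o(1))d/\alpha$.

The conditional means sum to at least
$$\frac\alpha\rho\Big[(1-O(1/L))\ln\frac{k_+}{k_-}-O(L/k_-)\Big].$$
The variances sum to $O(L\alpha^2/(\rho^2k_-))$. Taking $L$ large, Chebyshev's inequality for martingales proves the lemma, with a constant depending on $L$. ∎

### C. The Pump

When $h=o(m)$, hole counters decay half as fast as $k_0$. However, a hole counter soon reaches its equilibrium level. We therefore use the last part of each counter's decay to pump holes into a smaller set.

**Lemma IV.2.** Let $\ln^6m\le h=o(m)$, $\alpha\to\infty$ and $\delta>0$. There are a polynomial-time computable weight $w:\mathcal N\to[1,\alpha]$ and a set $\mathcal A$ with $\pi(\mathcal A)=o(1)$ such that the following holds. Started from $\{(y,y):y\le m\}$, the chain stays in $\mathcal A$ for $(1-3\delta)\alpha m\ln(mh)$ steps with probability $1-o(1)$.

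*Proof.* Let $C_0=2^{50}$, and choose $K$ large in terms of $\delta$ and $\iota$. Put
$$N_i=\frac{h}{(C_0K)^i\ln m},\qquad|Z_i|=\Big\lceil\frac{nN_i}{K^2h}\Big\rceil.$$
Here $0\le i\le J$, the sets $Z_i$ being used for $i\geq1$, and $J$ is the last index with $N_J\ge\ln^5m$. Increments of $k_i$ are proposed with probability at most $N_i/(K^2m)$.

Let $\mathcal A$ be the set where $k_i>N_i$ for some $i$. A union bound over the counted columns gives $u(k_i>N_i)\le e^{-N_i}$. Hence $\pi(\mathcal A)\le\alpha(J+1)e^{-\ln^5m}=o(1)$.

On $\mathcal A$, call the least such $i$ *active*, and write $k=k_i$, $k'=k_{i+1}$ and $N=N_i$. Let $j=(k+2k')\bmod5$. Define
$$w=\begin{cases}w_i&k>4N,\\ \min\{K^5,2^{k-2N}\}&i<J,\ 2N\le k\le2.1N,\ j\in\{0,1,2\},\\ 1&\text{otherwise, including outside }\mathcal A.\end{cases}$$
We say that *pump $i$ is on* if $i<J$ is active and $2N\le k\le2.1N$.

We work on the event that Lemma II.3 holds for the $O(\ln m)$ processes used below. All assertions are up to time $\alpha m^2$, which is more than we need.

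*Two facts about counters.* If $k_i<2N_i$ and pump $i-1$ is off, regular decrements of $k_i$ are always accepted. On any interval where this holds and $k_i\ge N_i/4$, Lemma II.3 gives
$$k_i(t)\le k_i(s)-\frac{N_i(t-s)}{10m}+\ln^3m.\tag{7}$$
Next, suppose $i\geq1$ and $k_i\ge x\ge\ln^4m$. Then $k_i\ge x/2$ for the next $m/2$ steps. Indeed, below $x$ a decrement has probability at most $x/(2m)$, so we may apply Lemma II.3 to $-k_i$ from the last time it was at least $x$. We call this the *halving bound*.

*Induction.* We construct stopping times $0=t_0<t_1<\cdots<t_J$ with three properties:

- $k_i(t_i)\ge KN_i$.
- From $t_i$ onward, $k_l\le N_l/2$ for all $l<i$.
- Up to $t_i$, the chain has stayed in $\mathcal A$ and no pump of index at least $i$ has been on.

These hold for $i=0$. Given $t_i$ with $i<J$, let $s_1$ be the first later time with $k\le2.1N$. Since $k'$ started at zero, (7) gives $k'(s_1)\le N_{i+1}/2$. Let $s_2$ be the first time after $s_1$ at which
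$$k\le2N-\ln^4m,\qquad k>3N,\qquad\text{or}\qquad k'>N/10.$$

*The pump runs forward.* On $[s_1,s_2)$, measure probabilities in units of $N/m$. Moves that change both counters, or change $k$ by two, have probability $o(1)$. The other moves satisfy these bounds:

- If $j\ne0$, a decrement of $k$ is accepted with probability at least $1/2$, and so occurs with probability at least $0.45$.
- A decrement of $k'$ has probability at most $0.05$.
- Increments have probability $O(K^{-2})$, and those of $k$ at most $K^{-2}$.
- If $j=0$, an increment of $k'$ is always accepted and has probability $(1+o(1))/(2C_0K^3)$. This uses $k'=o(|Z_{i+1}|)$ and $k'=o(h)$.

Put $x=K^{-3/2}$ and $X=k+\chi(j)$, where $\chi$ and the resulting changes of $X$ are as follows.

| $j$ | $0$ | $1$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|
| $\chi(j)$ | $0$ | $x-1$ | $-1/2$ | $-1/2$ | $-1$ |
| $k$ decreases | $-2$ | $-x$ | $x-3/2$ | $-1$ | $-1/2$ |
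| $k'$ decreases | $-1/2$ | $-x$ | $1/2$ | $x-1/2$ | $1/2$ |

At $j=0$, an increment of $k$ changes $X$ by $x$, and an increment of $k'$ changes it by $-1/2$. Up to $o(1)$, the drift of $X$ is therefore at most
$$K^{-7/2}-\frac1{4C_0K^3}\quad(j=0),\qquad-0.45K^{-3/2}+O(K^{-2})\quad(j=1),\qquad-0.2+O(K^{-2})\quad(j\ge2).$$
Each bound is below $-K^{-4}$ for large $K$. Lemma II.3 gives, for $s_1\le s\le t\le s_2$,
$$k(t)\le k(s)-\frac{N(t-s)}{2K^4m}+2\ln^3m.$$
Consequently $k$ stays below $3N$, and $s_2-s_1\le K^4m$. The same inequality shows that only $o(m)$ of these steps have $k$ outside the core range $[2N+5\log_2K,\ 2.1N]$.

*The pump nearly conserves $k+2k'$.* Call each set $\{5l,5l+1,5l+2\}$ a window. A *slip* is a move that takes $k+2k'$ out of a window, changes both counters, or changes $k$ by two. Other moves cannot jump over a window, so $k+2k'$ varies by $O(1)$ between slips.

In the core range, a unit change of one counter that leaves a window is accepted with probability $K^{-5}$. By Lemma II.3, the number of slips is thus
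$$O\big(K^4m\cdot K^{-5}N/m\big)+o(N)=O(N/K),$$
with an absolute constant. Hence, on $[s_1,s_2]$,
$$k'(t)=\tfrac12\big(2.1N-k(t)\big)+O(N/K).$$
So $k'$ never exceeds $N/10$. It follows that $k(s_2)\le2N-\ln^4m$ and $k'(s_2)\ge N/25$.

*Completing the induction.* Set $t_{i+1}=s_2+20m$. Pump $i-1$ stays off, so (7) shows that $k$ never returns to $2N$, and that $k\le N/2$ from $t_{i+1}$ onward. Throughout $[s_2,t_{i+1}]$, the halving bound gives
$$k'\ge2^{-41}N/25\ge KN_{i+1}.$$
The three properties now hold for $i+1$.

*Total time.* From $t_i$ until $k_i\le5N_i$, the chain coincides with the chain of weight $w_i$. Apply Lemma IV.1 with $k_-=5N_i$, taking $k_+=m_0$ for $i=0$ and $k_+=KN_i$ otherwise. The failure probabilities sum to $o(1)$. The chain thus stays in $\mathcal A$ for at least
$$(1-\delta)\,\alpha\Big[\frac1{\rho_0}\ln\frac{m_0}{5N_0}+2nJ\ln\frac K5\Big]$$
steps. Here $\rho_0^{-1}\sim m$, $m_0/N_0\sim m/h$, and $J\ln(C_0K)=\ln h-O(\ln\ln m)$. For large $K$, the total exceeds $(1-3\delta)\alpha m(\ln(m/h)+2\ln h)$. ∎

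## V. Main Results

Recall that $\epsilon$ is fixed, $m\to\infty$, and $n,\alpha\le m^{O(1)}$.

**Theorem V.1.** If $\alpha\to\infty$, and $n=m$ or $n\ge5m/4$, then
$$\tau^\star(m,n,\alpha)=(2+o(1))\,\alpha\,\frac{mn}{m+n}\,\ln m.$$
The upper bound does not require $\alpha\to\infty$. The lower bound does not require the condition on $n$.

**Theorem V.2.** If $\alpha\to\infty$ and $n=m+o(m)$, then
$$\tau^\star(m,n,\alpha)=(1+o(1))\,\alpha m\ln\big(m(n-m+1)\big).$$
The upper bound does not require $\alpha\to\infty$.

In both theorems, the lower bound is approached to within any fixed relative error by polynomial-time computable weights. The worst case is not monotone in $n$. For $n=m$, $n=m+\lfloor m/\ln m\rfloor$ and $n=2m$, the ratio $\tau^\star/(\alpha m\ln m)$ tends to $1$, $2$ and $4/3$ respectively.

Both upper bounds begin with the following step.

**Lemma V.3.** At time $16\alpha m\ln\ln m$, the continuous chain is within $o(1)$ of a law whose density satisfies $\ln(\max f/\min f)\le2m/\ln m$. The evolution of that law preserves this bound.

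*Proof.* Initially $H\le\ln(\alpha n^m)=O(m\ln m)$. Lemmas II.1 and III.1 give decay at rate $1/(4\alpha m)$, so $H=O(m/\ln^3m)$ at the stated time. Since $\pi(f\ln^+f)\le H+1$, the set $\{\ln f>m/\ln m\}$ has probability $o(1)$ under the chain. Clip $f$ to $[1/m,e^{m/\ln m}]$ and normalize. The bound persists because, by reversibility, later densities are averages of values of $f$. ∎

*Proof of Theorem V.1.* Continue from the law in Lemma V.3, for which $H\le m$. Theorem III.3 and Lemma II.1 give decay at rate $(1-o(1))(m+n)/(2\alpha mn)$. Thus $H\le1/\ln m$ after a further time $(2+o(1))\alpha\frac{mn}{m+n}\ln m$. Pinsker's inequality and Lemma II.2 give the upper bound.

For the lower bound, use the weight $w_0$ of Lemma IV.1, with $k_+=m_0$ and $k_-=\ln^5m$. Start from $\{(y,y):y\le m\}$. With probability $1-o(1)$, we have $k_0>k_-$ for $(1-\delta-o(1))(\alpha/\rho_0)\ln m$ steps. On the other hand, $\pi(k_0>k_-)\le\alpha/\lceil k_-\rceil!=o(1)$. Let $\delta\to0$. ∎

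*Proof of Theorem V.2.* Continue again from Lemma V.3. Conditioning on $\omega$ leaves a copy of $K_{m,m}$, so Theorem III.3 gives
$$\mathcal E(f)\ge(2-o(1))\,m\,\mathbb E\operatorname{Ent}(f\mid\omega).$$
By the second part of Lemma II.1, after time $(1+o(1))\alpha m\ln(m/(h+1))$ we have
$$H\le\ln(\alpha n^h)+h+1=O((h+1)\ln m).$$
The first claim of Theorem III.3 then gives decay at rate $(1-o(1))/(2\alpha m)$. This brings $H$ below $1/\ln m$ in a further time $(2+o(1))\alpha m(\ln(h+1)+O(\ln\ln m))$. Adding these times and using Lemma II.2 proves the upper bound.

The lower bound follows from Lemma IV.2 if $h\ge\ln^6m$, and from the lower bound of Theorem V.1 otherwise. ∎

**Corollary V.4.** Let $\alpha\to\infty$ and $n-m=o(m)$, with $n-m=m^{\gamma+o(1)}$ for some $\gamma\in(0,1]$. Then
$$\tau^\star(m,n,\alpha)\ge(1+\gamma-o(1))\,\alpha\,\tau^\star(m,n,1).$$

*Proof.* For constant weight, the generator is the sum of two commuting parts. The first transposes each pair of rows at rate $1/(mn)$. By [2], it randomizes the row labels in time $(1+o(1))n\ln m$.

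The second exchanges each hole with each matched column at rate $1/(2mn)$. By [14, Theorem 1.1], exclusion on the complete graph with rate $2/n^2$ per pair, and a diverging number of particles and vacancies, mixes within time $(\frac14+o(1))n\ln n$. So the second part randomizes $\omega$ within time $(1+o(1))m\ln n$.

Lemma II.2 gives $\tau^\star(m,n,1)\le(1+o(1))m\ln m$. Compare this with Theorem V.2. ∎

## VI. Conclusion

For $\alpha\to\infty$, with $n$ and $\alpha$ polynomially bounded, we determined the leading constant of the best mixing bound for the chain of [1] when $n\ge5m/4$ or $n=m+o(m)$. A ratchet damps nearly every useful move by the full factor $\alpha$, and a restricted entropy inequality supplies the matching upper bound. With a few spare vertices, a pump repeatedly transfers the chain's memory of its start to the positions of the holes, and the slowdown exceeds $\alpha$. The exact constants for fixed $\alpha>1$, and for limiting ratios $m/n\in(4/5,1)$, remain open.

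## Appendix: Remaining Proofs

*Proof of Lemma II.1.* This is the argument of [5]. Put $Z=\mathbb Ew$. Then
$$-H'=\frac1{4mnZ}\sum_{z<z'}\mathbb E\big[r\min\{w,w^{zz'}\}\,\psi(f_t,f_t^{zz'})\big]\ge\frac{\mathcal E(f_t)}{2mnZ}.$$
Also, $\operatorname{Ent}_\pi f=\min_{g>0}\pi(f\ln(f/g)-f+g)$, where the minimum is over constants. The integrand is nonnegative and $\pi\le\alpha u/Z$. Hence $\operatorname{Ent}_\pi f\le(\alpha/Z)\operatorname{Ent}f$, which gives the first claim.

Letting $g$ depend on $\omega$ gives the same comparison for the conditional entropies. The remaining part of $H$ is the relative entropy of the law of $\omega$. This is at most $\ln\big(\alpha\binom nh\big)\le\ln(\alpha n^h)$. ∎

*Proof of Lemma II.2.* Let $s=\lceil t/2\rceil$. Both $P^{2s}$ and $e^{2s(P-I)}$ are mixtures of powers of the stochastic matrix $2P-I$. The mixing laws are $\mathrm{Bin}(2s,1/2)$ and $\mathrm{Poi}(s)$ respectively. By Stirling's formula,
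$$\mathrm{Bin}(2s,1/2)(j)=\frac{\mathrm{Poi}(s)(j)\,\mathrm{Poi}(s)(2s-j)}{\mathrm{Poi}(2s)(2s)}\le2\,\mathrm{Poi}(s)(j).$$
So $P^{2s}(M,\cdot)$ is within $o(1)$ of a law of density at most $3$ with respect to $\pi$.

Linearizing the entropy inequality from Lemmas II.1 and III.1 shows that $P$ has spectral gap at least $1/(8\alpha m)$. Its spectrum is nonnegative. Therefore $O(\alpha m)$ further steps suffice. ∎

*Proof of Lemma II.3.* Use $e^y\le1+y+y^2$ for $|y|\le1$, with $y=\Delta_j/\ln m$. The resulting exponential supermartingale shows that each pair $(s,t)$ fails with probability at most $e^{-\ln^2m}$. There are only polynomially many pairs. ∎

*Proof of (4).* Put $x=\theta s$, so that $1-x=(1-\theta)t$, and regard $I'_z$ as a function $g(x)$. Then $g'(x)=\ln(s/t)$, and the left side of (4) is $(x-\theta)g'(x)$. Its derivative is $g'(x)+(s-t)/(st)$, and these two terms have the sign of $x-\theta$.

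We have $|\ln(s/t)|\le|s-t|/\sqrt{st}$ and $2\sqrt{\theta(1-\theta)st}\le\theta s+(1-\theta)t=1$. Hence
$$\frac{|s-t|}{st}\ge2\sqrt{\theta(1-\theta)}\,|g'(x)|.$$
Integrating from $x=\theta$ proves (4). ∎
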